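\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\erml}{\mathrm{ERM}_\ell}
\newcommand{\sbd}{\textit{Rule-SBD}\sqrt{k}}
\newcommand{\dbd}{\textit{Rule-DBD}\sqrt{k}}
\newcommand{\sbdK}{\textit{Rule-SBD}\sqrt[4]{K}}

\title{A Short Convergence Proof for the Frank-Wolfe Method\\
with Taylor-Approximated Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

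\begin{document}
\maketitle

\begin{abstract}
Xiong and Freund showed that the Frank-Wolfe method keeps its $O(1/k)$ rate on a
convex finite sum when each gradient is replaced by a stored Taylor approximation,
and only a random fraction $1/\sqrt{k}$ of these approximations is refreshed at
iteration $k$. We give a complete proof of this theorem in about one page. It rests
on two elementary facts: an iterate that is $a$ steps old lies within $2aD/(k+1)$ of
the current one, where $D$ is the diameter of the feasible set, and the age of a
stored approximation has second moment at most $2k$. No recursion for the gradient
error has to be solved. The algorithm and the hypotheses are unchanged, and the
constant $134$ in the original bound becomes $8$. We also recover, with smaller
constants, the companion theorems for deterministic updating, non-convex losses, and
linear prediction.
\end{abstract}

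\section{Introduction}

This paper concerns the constrained Empirical Risk Minimization problem
\begin{equation}\label{erm}
\mathrm{ERM}:\qquad \min_{x\in\calC}\ F(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which $\calC\subset\mathbb{R}^p$ and $f_i$ is the loss attached to the $i$-th of
$n$ observations. We work under the hypotheses of Xiong and Freund \cite{XF}, for an
arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$.

\begin{assumption}\label{ass}
In problem \eqref{erm}:
\begin{enumerate}
\item[(i)] $\calC$ is compact and convex, and a Linear Minimization Oracle (LMO) for
$\calC$ is available;
\item[(ii)] every $f_i$ is twice differentiable, and for all $u,v\in\calC$,
\[
\|\nabla f_i(u)-\nabla f_i(v)\|_*\le L\|u-v\|,\qquad
\|\nabla^2 f_i(u)-\nabla^2 f_i(v)\|\le \hat L\|u-v\|.
\]
\end{enumerate}
\end{assumption}

\subsection{Motivation and related work}

When $F$ is convex, the Frank-Wolfe method \cite{FW,Jaggi} reaches accuracy $\eps$
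with $O(1/\eps)$ LMO calls and $O(n/\eps)$ evaluations of individual gradients. The
Taylor-point Updating Frank-Wolfe method (TUFW) of \cite{XF} linearizes each
$\nabla f_i$ at an earlier iterate, and moves that point less and less often. It
needs only $O(n/\sqrt\eps)$ evaluations of individual gradients and Hessians. This
follows from the main theorem of that paper \cite[Theorem 3.3]{XF}, which states that
\begin{equation}\label{old}
\E[F(x^k)-F(x^\star)]\le\frac{2LD^2+134\hat LD^3}{k+1},
\end{equation}
where $x^\star$ solves \eqref{erm} and $D$ is the diameter of $\calC$.

The only earlier proof of \eqref{old} that we know of is the original one. It bounds
the distance from $x^k$ to a stored point by $D$ times the sum of the intervening
step-sizes. Because early steps are long, this random sum is awkward to control. Its
first and second moments are handled by two linked recursions. Each is unrolled,
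split at $\lfloor k/2\rfloor$, and estimated with the help of an integral bound on
sums of products and a further numerical inequality
\cite[Lemmas 3.14 and 3.16, Proposition 3.15]{XF}. Similar devices appear elsewhere in
the Frank-Wolfe literature. N\'egiar et al.\ \cite{Negiar} split an unrolled error
recursion at its midpoint, Nazykov et al.\ \cite{Nazykov} use linked recursions for
mean squared errors, and Wang et al.\ \cite{Wang} obtain a bound in terms of the
expected delay after discarding updates whose delay exceeds $k/2$.

We avoid the sum of step-sizes altogether. A Frank-Wolfe step is a convex
combination, so it contracts the displacement accumulated so far. As a result every
past step can be charged at the \emph{latest} step-size, however long it was when it
was taken.

The ingredients of our proof have precedents. The stability of weighted averages
under delay was used by Aviv et al.\ \cite{Aviv}, building on Cutkosky
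\cite{Cutkosky}, to obtain a distance bound of order (delay)$/k$ for asynchronous
stochastic gradient methods. Lemma~\ref{lem:dist} is a Frank-Wolfe version of that
observation. Zhu, Heath, and Mitra \cite{Zhu} shorten the analysis of SAG and SAGA by
treating sampling as a source of delay; they bound the largest delay with high
probability, whereas we need just one second moment. Bounding the error of aggregated
Taylor approximations by squared distances is as in \cite{Wai,XF}. The inexact descent
inequality and its summation are standard \cite{Jaggi,LJ,Negiar,XF}. What we add is
that these ideas, taken together, make the technical core of the proof of \eqref{old}
unnecessary. No result from these papers is assumed below.

\subsection{Contributions}
\begin{itemize}
\item We prove \eqref{old} with $8$ in place of $134$. The whole proof is in
Section~\ref{sec:proofs}, and its only probabilistic step is a geometric tail bound.
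\item The proof gives an inequality, \eqref{path}, that holds on every sample path and
for every updating rule. The deterministic rule of \cite{XF} therefore needs no
analysis of its own.
\item We obtain the other convergence theorems of \cite{XF} along the same lines; see
Table~\ref{tab}. Only the results for linear prediction require an additional lemma.
\end{itemize}

\begin{table}[ht]
\centering
\caption{The numerical coefficient of $\hat L$ in each guarantee. All other terms are
identical.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
Setting & Rule & In \cite{XF} & Here\\ \hline
ERM, convex & $\sbd$ & $134$ (Theorem 3.3) & $8$ (Theorem \ref{thm:main})\\
ERM, convex & $\dbd$ & $144$ (Theorem 3.7) & $16$ (Theorem \ref{thm:det})\\
ERM, non-convex & $\sbdK$ & $3$ (Theorem 4.3) & $2$ (Theorem \ref{thm:nc})\\
$\erml$, convex & $\sbd$ & $134$ (Theorem 5.1) & $9$ (Theorem \ref{thm:lin})\\
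$\erml$, non-convex & $\sbdK$ & $3$ (Theorem 5.2) & $2$ (Theorem \ref{thm:linnc})
\end{tabular}
\end{table}

\subsection{Outline}
Section~\ref{sec:method} recalls the method. Section~\ref{sec:convex} states and
proves the main theorem and its deterministic counterpart. Sections~\ref{sec:nc}
and~\ref{sec:lin}, on which the main theorem does not depend, treat non-convex losses
and linear prediction.

\subsection{Notation}
We write $[n]:=\{1,\dots,n\}$ and $D:=\max_{u,v\in\calC}\|u-v\|$. Matrices carry the
norm $\|H\|:=\max_{\|x\|\le1}\|Hx\|_*$. The optimality gap of the $k$-th iterate is
$\eps_k:=F(x^k)-F(x^\star)$, and the Frank-Wolfe gap is
$\calG(x):=\max_{s\in\calC}\langle\nabla F(x),x-s\rangle$.

\section{The Taylor-point Updating Frank-Wolfe method (TUFW)}\label{sec:method}

The method of \cite{XF} takes a point $x^0\in\calC$, step-sizes $\gamma_k\in(0,1]$,
and a rule for choosing batches $\calB_k\subset[n]$, with $\calB_0:=[n]$. Iteration
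$k=0,1,2,\dots$ has four steps.
\begin{enumerate}
\item Choose $\calB_k$. Set the \emph{Taylor point} $b_i^k:=x^k$ if $i\in\calB_k$, and
$b_i^k:=b_i^{k-1}$ otherwise.
\item Form
$g^k:=\frac1n\sum_{i=1}^n\big[\nabla f_i(b_i^k)+\nabla^2f_i(b_i^k)(x^k-b_i^k)\big]$.
\item Call the LMO to obtain $s^k\in\arg\min_{s\in\calC}\langle g^k,s\rangle$.
\item Set $x^{k+1}:=(1-\gamma_k)x^k+\gamma_ks^k$.
\end{enumerate}
We define the \emph{age} of the $i$-th Taylor point, and the mean squared age, by
\[
a_i^k:=k-\max\{t\le k: i\in\calB_t\},\qquad A_k:=\frac1n\sum_{i=1}^n(a_i^k)^2 .
\]
Thus $b_i^k=x^{k-a_i^k}$ and $A_0=0$. The ages are determined by the batches alone.
We measure the gradient error by
\[
\delta_k:=\max_{u,v\in\calC}\langle\nabla F(x^k)-g^k,u-v\rangle .
\]

\section{Guarantees for Convex Loss Functions}\label{sec:convex}

We begin with the stochastic rule of \cite{XF}.

\begin{definition}[$\sbd$]\label{def:sbd}
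At each iteration $k\ge1$, independently of the past, round $n/\sqrt k$ up or down at
random so that the mean of the result is $n/\sqrt k$. Let $\calB_k$ be a uniformly
random subset of $[n]$ of that size.
\end{definition}

By symmetry, $\Prob(i\in\calB_k)=\E|\calB_k|/n=1/\sqrt k$ for each $i$.

\begin{theorem}\label{thm:main}
Let $F$ be convex and let Assumption~\ref{ass} hold. Then TUFW with $\sbd$ and
$\gamma_k=2/(k+2)$ satisfies
\[
\E[F(x^k)-F(x^\star)]\le\frac{2LD^2+8\hat LD^3}{k+1}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

The operation count of \cite{XF} follows. As in that paper, we charge
$\mathrm{fLMO}$ flops for an LMO call and $O(p^2)$ flops for the gradient and Hessian
of one $f_i$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $0<\eps\le c:=LD^2+\hat LD^3$. An
iterate with $\E[\eps_k]\le\eps$ is obtained at an expected cost of
$O\big((\mathrm{fLMO}+p^2)\,c/\eps+np^2\sqrt{c/\eps}\,\big)$ flops.
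\end{corollary}

The deterministic rule of \cite{XF} moves all Taylor points at once.

\begin{definition}[$\dbd$]
Take $\calB_k=[n]$ when $k$ is a perfect square, and $\calB_k=\emptyset$ otherwise.
\end{definition}

\begin{theorem}\label{thm:det}
Let $F$ be convex and let Assumption~\ref{ass} hold. Then TUFW with $\dbd$ and
$\gamma_k=2/(k+2)$ satisfies
\[
F(x^k)-F(x^\star)\le\frac{2LD^2+16\hat LD^3}{k+1}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\subsection{Proofs of results}\label{sec:proofs}

We first record the usual one-step estimates, which do not use convexity of $F$.

\begin{proposition}\label{prop:step}
Under Assumption~\ref{ass}, for every $k\ge0$,
\begin{align}
F(x^{k+1})&\le F(x^k)-\gamma_k\calG(x^k)+\gamma_k\delta_k+\tfrac12\gamma_k^2LD^2,
\label{descent}\\
\delta_k&\le\frac{\hat LD}{2n}\sum_{i=1}^n\|x^k-b_i^k\|^2 .\label{taylor}
\end{align}
\end{proposition}

\begin{proof}
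For each $s\in\calC$ we have $\langle g^k,s^k-s\rangle\le0$, and so
$\langle\nabla F(x^k),s^k-s\rangle\le\delta_k$. Maximizing over $s$ gives
$\langle\nabla F(x^k),s^k-x^k\rangle\le\delta_k-\calG(x^k)$. Inserting this into the
smoothness bound
$F(x^{k+1})\le F(x^k)+\gamma_k\langle\nabla F(x^k),s^k-x^k\rangle+\frac12\gamma_k^2LD^2$
proves \eqref{descent}. Next, $\nabla F(x^k)-g^k$ is the average of the remainders
$\nabla f_i(x^k)-\nabla f_i(b_i^k)-\nabla^2f_i(b_i^k)(x^k-b_i^k)$. By Taylor's formula
the $i$-th remainder has dual norm at most $\frac12\hat L\|x^k-b_i^k\|^2$, which proves
\eqref{taylor}.
\end{proof}

The next two lemmas bound distance by age, and then bound the age.

\begin{lemma}\label{lem:dist}
If $\gamma_t=2/(t+2)$ for all $t$, then $\|x^k-x^j\|\le\dfrac{2D(k-j)}{k+1}$ for all
$0\le j\le k$.
\end{lemma}

\begin{proof}
The update can be written as $(t+2)(x^{t+1}-x^j)=t(x^t-x^j)+2(s^t-x^j)$. Hence the
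quantity $(t+1)\|x^t-x^j\|$, which is zero at $t=j$, grows by at most $2D$ when $t$
increases by one.
\end{proof}

\begin{lemma}\label{lem:age}
If $\calB_1,\dots,\calB_k$ are independent and each contains $i$ with probability at
least $\pi>0$, then $\E[(a_i^k)^2]\le2/\pi^2$.
\end{lemma}

\begin{proof}
Let $r\ge0$ be real. The event $a_i^k>r$ is empty if $r\ge k$, and otherwise says that
the last $\lfloor r\rfloor+1$ batches all miss $i$. So
$\Prob(a_i^k>r)\le(1-\pi)^{\lfloor r\rfloor+1}\le e^{-\pi r}$, and
$\E[(a_i^k)^2]=\int_0^\infty2r\,\Prob(a_i^k>r)\,dr\le2/\pi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{taylor} and Lemma~\ref{lem:dist}, $\delta_t\le2\hat LD^3A_t/(t+1)^2$. By
convexity, $\calG(x^t)\ge\eps_t$. Subtracting $F(x^\star)$ from \eqref{descent} at
iteration $t$ and multiplying by $(t+1)(t+2)$, we obtain
\begin{equation}\label{path}
(t+1)(t+2)\,\eps_{t+1}\le t(t+1)\,\eps_t+2LD^2+4\hat LD^3\frac{A_t}{t+1}
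\qquad(t\ge0).
\end{equation}
Now $A_0=0$, and for $t\ge1$ Lemma~\ref{lem:age} with $\pi=1/\sqrt t$ gives
$\E[A_t]\le2t$. Taking expectations in \eqref{path} and summing over $t=0,\dots,k-1$
yields $k(k+1)\E[\eps_k]\le k(2LD^2+8\hat LD^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Inequality \eqref{path} holds for any batches. Under $\dbd$ we have
$a_i^t=t-\lfloor\sqrt t\rfloor^2\le2\lfloor\sqrt t\rfloor$, so $A_t\le4t$. Summing
\eqref{path} yields $k(k+1)\eps_k\le k(2LD^2+16\hat LD^3)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We count as in \cite{XF}. The estimate $g^k$ is an affine function of $x^k$ whose
coefficients are sums over $i$. Evaluating this function costs $O(p^2)$ flops, and so
does correcting its coefficients when one Taylor point moves. The expected number of
moves in $k$ iterations, initialization included, is at most
$n+\sum_{t=1}^kn/\sqrt t\le3n\sqrt k$. Take $k=\lceil8c/\eps\rceil$.
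\end{proof}

\section{Guarantees for Non-convex Loss Functions}\label{sec:nc}

Without convexity, progress is measured by $\calG$, and a horizon $K\ge1$ is fixed in
advance. The corresponding rule of \cite{XF} uses a constant sampling rate.

\begin{definition}[$\sbdK$]
Draw $\calB_k$ as in Definition~\ref{def:sbd}, with $n/\sqrt[4]K$ in place of
$n/\sqrt k$.
\end{definition}

\begin{theorem}\label{thm:nc}
Under Assumption~\ref{ass}, TUFW with $\sbdK$ and $\gamma_k=\gamma:=1/\sqrt{K+1}$
satisfies
\[
\E\Big[\min_{0\le k\le K}\calG(x^k)\Big]\le\frac1{K+1}\sum_{k=0}^K\E[\calG(x^k)]
\le\frac{\eps_0}{\sqrt{K+1}}+\frac{2\hat LD^3+LD^2}{2\sqrt{K+1}} .
\]
\end{theorem}

\subsection{Proof of the result}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
The first inequality holds because a minimum is at most an average. For the second,
sum \eqref{descent} over $k=0,\dots,K$, use $F(x^{K+1})\ge F(x^\star)$, and divide by
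$\gamma(K+1)$:
\begin{equation}\label{ncsum}
\frac1{K+1}\sum_{k=0}^K\calG(x^k)\le\frac{\eps_0}{\sqrt{K+1}}
+\frac{LD^2}{2\sqrt{K+1}}+\frac1{K+1}\sum_{k=0}^K\delta_k .
\end{equation}
Each step has length at most $\gamma D$, so $\|x^k-b_i^k\|\le\gamma Da_i^k$.
Lemma~\ref{lem:age} gives $\E[A_k]\le2\sqrt K$. Hence \eqref{taylor} gives
$\E[\delta_k]\le\hat LD^3\gamma^2\sqrt K\le\hat LD^3/\sqrt{K+1}$, and it remains to take
expectations in \eqref{ncsum}.
\end{proof}

\section{Specializing to Linear Prediction}\label{sec:lin}

Following \cite{XF}, we write $\erml$ for the case of \eqref{erm} in which
$f_i(x)=l_i(w_i^\top x)$, with $w_i\in\mathbb{R}^p$ and $l_i$ univariate. In this
section $L$ and $\hat L$ refer to the functions $l_i$.

\begin{assumption}\label{asslin}
Part (i) of Assumption~\ref{ass} holds. Each $l_i$ is twice differentiable, and on the
interval $\{w_i^\top x:x\in\calC\}$ the functions $l_i'$ and $l_i''$ are Lipschitz with
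constants $L$ and $\hat L$, respectively.
\end{assumption}

Let $W$ have columns $w_1,\dots,w_n$, and put
$D_r:=\max_{u,v\in\calC}\|W^\top(u-v)\|_r$ for $r\in\{1,2,\infty\}$.

\begin{theorem}\label{thm:lin}
Let $F$ be convex and let Assumption~\ref{asslin} hold. Then TUFW with $\sbd$ and
$\gamma_k=2/(k+2)$ satisfies
\[
\E[F(x^k)-F(x^\star)]\le\frac{2LD_2^2+9\hat LD_1D_\infty^2}{n(k+1)}
\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{theorem}\label{thm:linnc}
Under Assumption~\ref{asslin}, TUFW with $\sbdK$ and $\gamma_k=1/\sqrt{K+1}$ satisfies
\[
\E\Big[\min_{0\le k\le K}\calG(x^k)\Big]\le\frac1{K+1}\sum_{k=0}^K\E[\calG(x^k)]
\le\frac{\eps_0}{\sqrt{K+1}}+\frac{2\hat LD_1D_\infty^2+LD_2^2}{2n\sqrt{K+1}} .
\]
\end{theorem}

\subsection{Proofs of results}

In the proof of Proposition~\ref{prop:step}, apply the smoothness and Taylor bounds to
each $l_i$ instead of $f_i$. The quadratic term becomes
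$\frac{L}{2n}\gamma_k^2\|W^\top(s^k-x^k)\|_2^2$, so \eqref{descent} holds with
$LD_2^2/n$ in place of $LD^2$. The $i$-th remainder is $w_i$ times a scalar of
absolute value at most $\frac12\hat L(w_i^\top(x^k-b_i^k))^2$, so
\begin{equation}\label{taylorlin}
\delta_k\le\frac{\hat LD_\infty}{2n}\sum_{i=1}^n\big(w_i^\top(x^k-b_i^k)\big)^2 .
\end{equation}
To obtain the factor $D_1$, which can be much smaller than $nD_\infty$, we sum over the
observations one step at a time.

\begin{lemma}\label{lem:lin}
In the setting of Theorem~\ref{thm:lin} or Theorem~\ref{thm:linnc}, let $\pi_t$ be the
common value of $\Prob(i\in\calB_t)$ for $i\in[n]$. If $k\ge1$ and $q\in[0,1)$ satisfy
$(1-\pi_t)\gamma_{t-1}/\gamma_t\le q$ for all $t\in[k]$, then
\[
\E[\delta_k]\le\frac{\hat LD_1D_\infty^2}{2n}\,\gamma_{k-1}\gamma_k\,
\frac{q(1+q)}{(1-q)^2} .
\]
\end{lemma}

\begin{proof}
Fix $i$, and put $u_m:=w_i^\top(x^k-x^{k-m})$ for $0\le m\le k$. Then
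$|u_m|\le m\gamma_{k-1}D_\infty$. For constant step-sizes this is the triangle
inequality; for $\gamma_t=2/(t+2)$ it is Lemma~\ref{lem:dist}, whose proof applies
equally to the seminorm $x\mapsto|w_i^\top x|$. Also
$|u_m-u_{m-1}|=\gamma_{k-m}d_{i,m}$, where $d_{i,m}:=|w_i^\top(s^{k-m}-x^{k-m})|$.
Therefore
\[
\big(w_i^\top(x^k-b_i^k)\big)^2=\sum_{m=1}^{a_i^k}(u_m^2-u_{m-1}^2)
\le\gamma_{k-1}D_\infty\sum_{m=1}^k(2m-1)\,\gamma_{k-m}\,d_{i,m}\,
\mathbf 1\{a_i^k\ge m\}.
\]
The event $a_i^k\ge m$ depends only on $\calB_{k-m+1},\dots,\calB_k$. These batches are
drawn after $x^{k-m}$ and $s^{k-m}$ are computed, so the event is independent of
$d_{i,m}$. Moreover,
\[
\gamma_{k-m}\,\Prob(a_i^k\ge m)
=\gamma_k\prod_{t=k-m+1}^k\frac{(1-\pi_t)\gamma_{t-1}}{\gamma_t}\le\gamma_kq^m .
\]
Take expectations and sum over $i$, using $\sum_id_{i,m}\le D_1$. The claim now follows
from \eqref{taylorlin} and the identity $\sum_{m\ge1}(2m-1)q^m=q(1+q)/(1-q)^2$.
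\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
For $1\le t\le k$,
\[
(1-\pi_t)\frac{\gamma_{t-1}}{\gamma_t}
=\frac{(t-1)(t+2)}{t(t+1)}\cdot\frac1{1+t^{-1/2}}\le\frac1{1+k^{-1/2}}=:q .
\]
For this $q$ we have $q(1+q)/(1-q)^2=2k+\sqrt k\le\frac94(k+2)$, because
$\sqrt k\le k/4+1$. Lemma~\ref{lem:lin} then gives
$2(k+1)\E[\delta_k]\le9\hat LD_1D_\infty^2/n$, which also holds for $k=0$ since
$\delta_0=0$. As in the derivation of \eqref{path},
\[
(t+1)(t+2)\,\eps_{t+1}\le t(t+1)\,\eps_t+2LD_2^2/n+2(t+1)\delta_t .
\]
Take expectations and sum over $t=0,\dots,k-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linnc}]
Lemma~\ref{lem:lin} applies with $q=1-K^{-1/4}$, for which
$q(1+q)/(1-q)^2\le2\sqrt K$. Together with $\delta_0=0$, this gives
$\E[\delta_k]\le\hat LD_1D_\infty^2/(n\sqrt{K+1})$ for all $k\ge0$. Now take
expectations in \eqref{ncsum}, which holds here with $LD_2^2/n$ in place of $LD^2$.
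\end{proof}

\end{document}
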